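# LOWER BOUNDS FOR APPROXIMATIONS OF THE ENTROPIC PENALTY

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic Programming, Entropic Penalty, Mean-Variance Approximation, Log-concave Distributions, Centroid Bodies, Extended Formulations.

## ABSTRACT

For a program with $m$ constraints and a Normal right hand side, the entropic penalty is the value of a quadratic program. We ask how well its level set of height $r\ge2$ can be approximated, up to a dilation factor $D$ about the mean, when the right hand side is only log-concave. For symmetric log-concave distributions, the best quadratic penalty has a worst-case factor of exact order $\min\{r,\sqrt m\}$. The same construction determines, up to absolute constants, the largest Banach–Mazur distance between a centroid body and the ball. For $1\le D\le c\min\{r,\sqrt{m/\log m}\}$ and $m\ge Dr$, a linear program attaining the factor $D$ needs size $c\,m\,e^{cr/D}/\sqrt{\log m}$ in the worst case. Programs with arbitrary quadratic constraints also need size exponential in $r/D$. For $1\le D\le\min\{r,\sqrt m\}/20$, every procedure based on independent scenarios needs at least $(m/12)e^{r/(10D)}$ of them. When also $D\ge24$, a scenario program shows that these exponents have the right order.

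## INTRODUCTION

We are concerned with programs having a random right hand side $b\in R^m$,

$$\text{(SP-RHS)}\qquad \inf\{g_0(x): g(x)\le b\}.$$

After a translation we may assume that $Eb=0$. Ben-Tal [3] replaces this problem by

$$\text{(DP)}\qquad \inf\{g_0(x)+pP_E(x)\},\qquad P_E(x)=\Pi(g(x)).$$

Here, with $f_b$ the density of $b$ and $I(f,f_b)=\int f\log(f/f_b)$,

$$\Pi(z)=\inf\Big\{I(f,f_b):\ f\text{ a density},\ \int tf(t)\,dt\ge z\Big\}.$$

In the last chapter of [3], $\Pi$ is approximated by the quadratic penalty

$$\Pi_W(z)=\sup_{y\ge0}\{y^Tz-\tfrac12y^TWy\},$$

with $W$ the covariance matrix of $b$. Nothing is lost if $b$ is Normal. For other distributions one might choose a better matrix, allow a larger program, or work from a sample. We determine how much each of these can gain when $b$ is log-concave.

Let $L_r=\{z:\Pi(z)\le r\}$. For $D\ge1$, call a set $F$ a *$D$-approximation* of $L_r$ if

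$$D^{-1}L_r\subset F\subset L_r .$$

Chap. 1 explains what this means for the decision maker.

The main construction is in Chap. 2. Given two sufficiently incoherent families of directions, we build a symmetric convex body whose marginals are bounded along the first family and have long exponential tails along the second. If both families have size proportional to the dimension, all constants are absolute. The body is obtained by alternately enlarging and truncating a ball. The alternation is modeled on the algorithm of Lyubarskii and Vershynin [13] for Kashin representations, which acts on vectors rather than bodies. The conclusion is an anisotropic relative of the reverse isoperimetric statements considered by Naor [15].

Chap. 3 treats quadratic penalties. A multiple of the covariance matrix always gives $D=O(r)$. We show that *for $m\ge r^2$ no choice of matrix improves this order, even when $b$ is uniform on a symmetric convex body.*

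This has a geometric counterpart. Entropic level sets are closely related to centroid bodies (Klartag and Milman [9]). The centroid body of order $r$ of a convex body in $R^n$ is known to be within distance $C\min\{r,\sqrt n\}$ of an ellipsoid. The largest lower bound known to us has order $\sqrt{\min\{r,n\}}$, and comes from the cube. Recent work [6], [11] shows that every convex body has many directions in which its moments grow no faster than Normal ones. We prove that the upper bound is nevertheless sharp, for all $r\ge2$ and all $n$.

Chap. 4 treats programs with auxiliary variables. The closest earlier result is that of Litvak, Rudelson and Tomczak-Jaegermann [12]. They found bodies in $R^n$ at distance at least $c\sqrt{n/\log(2N\log(2N)/n)}$ from every projection of a section of an $N$-dimensional simplex. In dimension $r$ a symmetric body is comparable to its centroid body of order $r$, so their theorem leads to the exponent $r/D^2$. We obtain the exponent

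$$\min\{r/D,\ m/D^2\}\qquad\text{for }\ 1\le D\le c\min\{r,\sqrt{m/\log m}\}.$$

The first exponent gives nothing once $D$ reaches $\sqrt r$. The second, for large $m$, remains effective until $D$ has order $r$.

Chap. 5 treats sampling. Mendelson [14] proved that $C^rn$ observations determine the centroid body of order $r$ of a log-concave vector in $R^n$ within a constant factor. By comparison of moments, $Cne^{Cr/D}$ observations then suffice for a large factor $D$. For $L_r$ we prove a lower bound of this form, valid for every procedure when $D\le\min\{r,\sqrt m\}/20$. The upper bounds in this paper use standard arguments, and are included to show that the lower bounds are sharp.

For background on convex bodies and log-concave measures, see [1] and [4].

## CHAPTER 1 - APPROXIMATIONS OF THE LEVEL SETS

Throughout, $b$ has a log-concave density and mean zero. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $B$ for the Euclidean unit ball and $|K|$ for volume. Symmetry is always about the origin.

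A solution $x^*$ of (DP) minimizes $g_0(x)$ subject to $g(x)\in L_r$, where $r=P_E(x^*)$. Put

$$\mathrm{val}(F)=\inf\{g_0(x):g(x)\in F\},\qquad \mathrm{val}_0=\inf\{g_0(x):g(x)\le0\}.$$

Thus $\mathrm{val}_0-\mathrm{val}(L_r)$ is what the decision maker gains by accepting a penalty of at most $r$.

**Proposition 1:** Let (SP-RHS) be convex, with $\mathrm{val}_0$ and $\mathrm{val}(L_r)$ finite. If $F$ is a $D$-approximation of $L_r$, then $g(x)\in F$ implies $P_E(x)\le r$, and

$$\mathrm{val}_0-\mathrm{val}(F)\ge D^{-1}(\mathrm{val}_0-\mathrm{val}(L_r)).$$

**Proof:** The first claim is the inclusion $F\subset L_r$. Let $g(x_0)\le0$ and $g(x_1)\in L_r$, and put $x=(1-1/D)x_0+x_1/D$. Then $g(x)\le g(x_1)/D$, so $g(x)\in F$. Now use the convexity of $g_0$. □

We next compare $L_r$ with tail means. For $s\ge2$ let

$$R_s(\xi)=\max\{Ew\xi:\ 0\le w\le e^s,\ Ew=1\}.$$

Let $G_s$ be the compact convex set of the vectors $Ewb$, with $w$ as above. Its support function is $y\mapsto R_s(y^Tb)$.

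**Lemma 1:** Let $2\le s\le r$, and let $V$ be the covariance matrix of $b$. There is an absolute constant $0<c_0\le1/2$ such that:

(a) $c_0V^{1/2}B\subset G_s$ and $G_s-R^m_+\subset L_r$.

(b) $y^Tz\le(6r/s)R_s(y^Tb)$ for all $z\in L_r$ and $y\ge0$.

**Proof:** For $y\ne0$, the variable $\xi=y^Tb$ is centered and log-concave. We use three standard facts [4]: $\Pr(\xi>0)\ge1/e$; $E\xi_+\ge c_0(E\xi^2)^{1/2}$; and $\Pr(\xi>t)$ is log-concave in $t$.

Taking $w$ proportional to the indicator of $\{\xi>0\}$ gives $R_s(\xi)\ge E\xi_+$. Also, every admissible $w$ has $Ew\log w\le s$. This proves (a).

For (b), choose $\tau>0$ with $\Pr(\xi>\tau)=e^{-s}$. Then $\tau\le R_s(\xi)$. Put $\lambda=(s-1)/(2\tau)$. Log-concavity gives $\Pr(\xi>\tau+t)\le e^{-s-2\lambda t}$ for $t\ge0$. Hence

$$Ee^{\lambda\xi}\le e^{\lambda\tau}(1+e^{-s})\le e^{s/2}.$$

Weak duality [3] gives $\lambda y^Tz\le\Pi(z)+\log Ee^{\lambda\xi}$. Therefore $y^Tz\le\tau(2r+s)/(s-1)\le6r\tau/s$. □

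The penalty involves only nonnegative multipliers. One extra constraint removes this restriction. From now on $n=m-1$, $\mathbf1=(1,\dots,1)^T\in R^m$, and $J$ is a linear isometry of $R^n$ onto $\mathbf1^\perp$. Given $X\in R^n$ with a symmetric log-concave density $f_X$, put

$$b=JX+\frac Um\mathbf1,\tag{1}$$

where $U$ is uniform on $[-1,1]$ and independent of $X$. Then $b$ has a symmetric log-concave density. It is uniform on a convex body if $X$ is.

**Lemma 2:** Let $b$ be given by (1).

(a) If a density $f$ on $R^n$ has mean $x$ and $I(f,f_X)\le r$, then $Jx\in L_r$.

(b) $\mathbf1^Tz\le1$ on $L_r$. If $\theta$ is a unit vector and $|\theta^TX|\le s$ almost surely, then $(\mathbf1\pm J\theta)^Tz\le s+1$ on $L_r$. In particular, $|\theta^Tx|\le s+1$ whenever $Jx\in L_r$.

**Proof:** For (a), give $X$ the density $f$ and leave $U$ unchanged. For (b), the vectors $\mathbf1$ and $\mathbf1\pm J\theta$ are nonnegative, and their scalar products with $b$ are $U$ and $U\pm\theta^TX$. Almost sure bounds persist under every density of finite relative entropy. □

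## CHAPTER 2 - A CONVEX BODY WITH PRESCRIBED SHORT AND LONG DIRECTIONS

Let $N\ge n$, and let $(u_i)$ and $(v_j)$ be two families, each of at most $N$ unit vectors in $R^n$. Put

$$Q=\{x:|u_i^Tx|\le1\ \ \forall i\},\qquad T=\Big\{\sum\beta_jv_j:\|\beta\|_1\le1\Big\},$$

$$q=\log(22N/n),\qquad h(l)=l\log(22N/l)\quad(1\le l\le N).$$

Note that $q>3$, that $h$ is increasing, and that $h(2l)\le2h(l)$. For integer $l$ we have

$$\#\{k\in Z^N:\|k\|_1\le l\}\le2^l\binom{N+l}{l}\le(4eN/l)^l\le\tfrac12e^{h(l)}.\tag{2}$$

We call the families *incoherent* if, for every integer $1\le l\le N$ with $h(l)\le n/8$,

$$\Big(\sum\alpha_iu_i\Big)^T\Big(\sum\beta_jv_j\Big)\le4l\sqrt{h(l)/n}\tag{3}$$

whenever $\alpha$ and $\beta$ have entries in $\{0,\pm1\}$ and at most $l$ nonzero entries each.

**Lemma 3:** Each of the following holds with probability at least $0.99$.

(a) If $\theta_1,\dots,\theta_N$ are independent and uniform on the unit sphere, every division of them into two families is incoherent.

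(b) If $N=n$, the $u_i$ are the coordinate vectors, and $v_1,\dots,v_n$ are independent and uniform on $\{\pm n^{-1/2}\}^n$, the two families are incoherent.

**Proof:** Both kinds of random vectors satisfy

$$Ee^{y^T\theta}\le e^{\|y\|_2^2/(2n)}.\tag{4}$$

Fix $l,\alpha,\beta$; in case (a) the supports are disjoint subsets of $\{1,\dots,N\}$. Let $Y$ be the left side of (3), let $v=\sum\beta_jv_j$, and let $G$ be an independent standard Normal vector. In case (a), two applications of (4) give

$$Ee^{sY}\le Ee^{s^2l\|v\|_2^2/(2n)}=Ee^{s\sqrt{l/n}\,G^Tv}\le Ee^{s^2l^2\|G\|_2^2/(2n^2)}=(1-s^2l^2/n^2)^{-n/2}.$$

This is at most $e^{s^2l^2/n}$ when $s^2l^2/n^2\le1/2$. In case (b) the same bound follows directly from (4).

Take $s=2\sqrt{nh(l)}/l$. Then (3) fails with probability at most $e^{-4h(l)}$. By (2), the total probability of failure is at most $\sum_le^{-2h(l)}\le\sum_l22^{-2l}<0.01$. □

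We shall pass to $T$ and $Q$ through the intermediate sets

$$T_l=\Big\{\sum\beta_jv_j:\|\beta\|_1\le1,\ \|\beta\|_\infty\le1/l\Big\},$$

$$Q_l=\Big\{x:\sum_{i\in I}|u_i^Tx|\le l\ \text{ whenever }\#I\le l\Big\}.$$

Thus $T_l\subset T_1=T$ and $Q_l\supset Q_1=Q$.

**Lemma 4:** Let $1\le l\le N$ be an integer.

(a) $T$ is covered by at most $\frac12e^{h(l)}$ translates of $T_l$.

(b) $Q_l$ is covered by at most $\frac12e^{h(l)}$ translates of $2Q$.

(c) If the families are incoherent and $h(l)\le n/8$, then $T_l\subset\frac4l\sqrt{h(l)/n}\;Q_l$.

**Proof:** (a) Write a point of $T$ as $l^{-1}\sum\beta_jv_j$ with $\|\beta\|_1\le l$. Round $\beta$ toward zero to an integer vector $k$. The point lies in $l^{-1}\sum k_jv_j+T_l$, and (2) counts the possible $k$.

(b) For $x\in Q_l$, let $k_i$ be the integer of least absolute value with $|u_i^Tx-k_i|\le1$. It is nonzero only if $|u_i^Tx|>1$, which happens for fewer than $l$ indices. Hence $\|k\|_1\le l$. Two points with the same $k$ differ by an element of $2Q$.

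(c) The extreme points of $\{\beta:\|\beta\|_1\le l,\ \|\beta\|_\infty\le1\}$ are among the vectors $\beta$ allowed in (3). So the sums defining $Q_l$ are at most $4\sqrt{h(l)/n}$ on $T_l$. □

**Theorem 1:** There is an absolute constant $C_1\ge1$ with the following property. Suppose that the families are incoherent and $q\le n/32$, and put $a=C_1\sqrt q$. Then there is a symmetric convex body $K$ such that

$$K\subset aQ,\qquad |K+tT|\le e^{at}|K|\quad\text{for all }t\ge0.$$

**Proof:** Say that a symmetric convex body $K$ has *type* $(A,\lambda,\eta)$ if

$$K\subset AQ,\qquad |K+tT|\le e^{\lambda t+\eta}|K|\quad\text{for all }t\ge0.$$

We start with a large error $\eta$ and reduce it to zero, at a summable cost in $A$ and $\lambda$.

Two consequences of the Brunn–Minkowski inequality will be used. The function $t\mapsto\log|K+tT_l|$ is concave. Also, for symmetric convex $K$,

$$|K\cap(x+AQ)|\le|K\cap AQ|\qquad\text{for all }x.\tag{5}$$

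*Step 1: the scales.* Let $l_0$ be the largest power of two not exceeding $n/(32q)$. For $l=2^{-k}l_0\ge1$,

$$\log(22N/l)\le q+\log(64q)+k\le(3+k)q.$$

In particular $h(l)\le h(l_0)\le n/8$. Define $w_l>0$ by

$$w_l^2=\frac{16h(l)}l\sqrt{\frac{h(l)}n}.$$

Then $w_l\le4\cdot2^{-k/4}(3+k)^{3/4}\sqrt q$. Summing over $l=l_0,l_0/2,\dots,1$ gives

$$\sum w_l\le C\sqrt q.\tag{6}$$

*Step 2: the first body.* Let $B_0=\sqrt nB$, and let $\omega$ be uniform on its boundary. Take either family, and pad it with zero vectors to $N$ members $\theta_j$. Let $Y(\omega)$ be the average of the $l_0$ largest numbers $|\theta_j^T\omega|$. By Jensen's inequality and (4),

$$e^{sEY}\le l_0^{-1}\sum_jEe^{s|\theta_j^T\omega|}\le(2N/l_0)e^{s^2/2}\qquad(s>0).$$

Hence $EY\le\lambda_0:=\sqrt{6q}$.

For the family $(v_j)$, $Y$ is the support function of $T_{l_0}$. Urysohn's inequality bounds $(|K|/|B|)^{1/n}$ by the average of the support function of $K$ over the unit sphere. It gives

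$$|B_0+tT_{l_0}|\le(1+\lambda_0t/n)^n|B_0|\le e^{\lambda_0t}|B_0|.$$

For the family $(u_i)$, homogeneity and Markov's inequality show that at least half of $B_0$ lies in $2\lambda_0Q_{l_0}$. By Lemma 4(b) and (5),

$$|B_0\cap4\lambda_0Q|\ge e^{-h(l_0)}|B_0|.$$

Together with Lemma 4(a), these two estimates show that $B_0\cap4\lambda_0Q$ has type $(4\lambda_0,\lambda_0,2h(l_0))$.

*Step 3: enlargement.* Let $l$ be one of the scales, and write $h=h(l)$, $w=w_l$. Suppose that $K$ has type $(A,\lambda,4h)$. Put

$$\tau=4h/w,\qquad K'=K+\tau T_l.$$

On $[0,\tau]$ the concave function $\log|K+tT_l|$ increases by at most $\lambda\tau+4h=(\lambda+w)\tau$. Its slope after $\tau$ is therefore at most $\lambda+w$. Lemma 4(c) and the definition of $w$ give $\tau T_l\subset wQ_l$. Thus

$$K'\subset AQ+wQ_l,\qquad |K'+tT_l|\le e^{(\lambda+w)t}|K'|\quad(t\ge0).\tag{7}$$

*Step 4: truncation.* Put $K''=K'\cap(A+2w)Q$. By (7) and Lemma 4(b), $K'$ is covered by at most $e^h$ translates of $(A+2w)Q$. So (5) gives $|K'|\le e^h|K''|$. By Lemma 4(a) and (7),

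$$|K''+tT|\le e^h|K'+tT_l|\le e^{2h+(\lambda+w)t}|K''|.$$

Hence $K''$ has type $(A+2w,\lambda+w,2h(l))$.

*Step 5: iteration.* Since $2h(2l)\le4h(l)$, Steps 3 and 4 can be applied to the body of Step 2 successively with $l=l_0/2,l_0/4,\dots,1$. The resulting error is $2h(1)$. Apply Step 3 once more, with $l=1$. As $T_1=T$ and $Q_1=Q$, (7) now says that the error is zero. By (6), the final values of $A$ and $\lambda$ are at most $C_1\sqrt q$. □

**Proposition 2:** In the situation of Theorem 1, suppose that $|u_i^Tv_j|\le\kappa$ for all $i,j$. Let $t\ge0$ satisfy $t\kappa\le a$, and let $X$ be uniform on $K+tT$. Then $|u_i^TX|\le2a$ for every $i$. For every $j$ there is a density $f_j$ with mean $tv_j$ and $f_j\le e^{at}f_X$. In particular, $I(f_j,f_X)\le at$.

**Proof:** We have $K+tT\subset(a+t\kappa)Q$. Take $f_j$ uniform on $K+tv_j$. □

## CHAPTER 3 - MEAN-VARIANCE APPROXIMATIONS

For a positive semidefinite matrix $W$, put $\|y\|_W=(y^TWy)^{1/2}$ and

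$$F_W=W^{1/2}B-R^m_+ .$$

The support function of $F_W$ at $y\ge0$ is $\|y\|_W$, and $\{\Pi_W\le s\}=F_{2sW}$ for $s>0$. So the sets $F_W$ account for every quadratic penalty and every threshold.

**Theorem 2:** Let $r\ge2$ and $m\ge1$.

(a) For every centered log-concave $b$, a multiple $W$ of its covariance matrix makes $F_W$ a $Cr$-approximation of $L_r$. If $b$ is symmetric, some $F_W$ is a $4\sqrt m$-approximation.

(b) There is a vector $b$, uniform on a symmetric convex body in $R^m$, for which every $D$-approximation of the form $F_W$ has $D\ge c\min\{r,\sqrt m\}$.

**Proof:** (a) Take $W=c_0^2V$. Use Lemma 1 with $s=2$, and the bound $R_2(\xi)\le e^2(E\xi^2)^{1/2}$.

Now let $b$ be symmetric, and let $P$ be the set of means of the densities with $I(f,f_b)\le r$. This set is convex and symmetric, and it contains $G_2$. It is bounded because $b$ has an exponential moment. John's theorem gives a centered ellipsoid $\mathcal E$ with $\frac12\mathcal E\subset P\subset\sqrt m\,\mathcal E$.

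If $z\in L_r$, some $f$ with $I(f,f_b)\le2r$ has mean at least $z$. The density $(f+f_b)/2$ then shows that $z\in2P-R^m_+$. So $\frac12\mathcal E-R^m_+$ is a $4\sqrt m$-approximation.

(b) Since $D\ge1$, we may assume $n\ge100$. Take the families of Lemma 3(b). An $n\times n$ matrix of independent signs has norm at most $C\sqrt n$ with probability at least $1/2$ ([18], Theorem 4.4.5). We may therefore fix incoherent families with $\|\sum v_jv_j^T\|\le C$. Taking traces, every positive semidefinite $n\times n$ matrix $W'$ satisfies

$$\sum_j\|v_j\|_{W'}^2\le C\sum_i\|u_i\|_{W'}^2.\tag{8}$$

Here $q=\log22$, so $a$ is an absolute constant, and $\kappa=n^{-1/2}$. Take $X$ from Proposition 2 with

$$t=\min\{r/a,\ a\sqrt n\},$$

and define $b$ by (1).

Let $F_W$ be a $D$-approximation. Since $F_W\subset L_r$, Lemma 2(b) gives

$$\|\mathbf1\|_W\le1,\qquad\|\mathbf1+Ju_i\|_W\le2a+1.$$

By Lemma 2(a), $(t/D)Jv_j\in F_W$, so $\|\mathbf1+Jv_j\|_W\ge t/D$. Hence

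$$\|Ju_i\|_W\le2a+2,\qquad\|Jv_j\|_W\ge t/D-1.$$

Applying (8) to $W'=J^TWJ$ gives $t/D\le C$. □

If $X$ is uniform on a convex body $P\subset R^n$, the *centroid body* $Z_r(P)$ is the body with support function $(E|y^TX|^r)^{1/r}$. Its Banach–Mazur distance $d(Z_r(P),B)$ is the least $D$ such that $\mathcal E\subset Z_r(P)\subset D\mathcal E$ for some centered ellipsoid $\mathcal E$.

**Theorem 3:** For all $r\ge2$ and $n\ge1$,

$$c\min\{r,\sqrt n\}\le\sup_Pd(Z_r(P),B)\le C\min\{r,\sqrt n\},$$

where $P$ ranges over the symmetric convex bodies in $R^n$.

**Proof:** The upper bound is known. It follows from John's theorem and from $Z_2\subset Z_r\subset CrZ_2$ (see [4]).

For the lower bound we may assume $n\ge100$. Take $X$ and $t$ from the preceding proof. Then $|u_i^TX|\le2a$, while

$$E|v_j^TX|^r\ge e^{-r}\int|v_j^Tx|^rf_j(x)\,dx\ge(t/e)^r.$$

Suppose that $\mathcal E\subset Z_r\subset D\mathcal E$, and let $\|\cdot\|_{W'}$ be the support function of $\mathcal E$. Then $\|u_i\|_{W'}\le2a$ and $\|v_j\|_{W'}\ge t/(eD)$. Apply (8). □

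## CHAPTER 4 - APPROXIMATION BY LINEAR AND NONLINEAR PROGRAMS

Consider sets of the form

$$F=\{z\in R^m:\ (z,w)\text{ satisfies a given system of constraints for some }w\}.$$

A *linear description* consists of $k$ linear inequalities and any number of linear equations. Its size is $m+k$.

A *quadratic description* consists of $k$ weak polynomial inequalities of degree at most two, not necessarily convex. Its size is $m+k+\dim w$. Conic quadratic constraints, semidefinite constraints and zero-one variables can all be written in this way, with a polynomial increase in size.

In both cases the coefficients are arbitrary real numbers, and may depend in any way on the distribution of $b$.

**Theorem 4:** There is an absolute constant $c>0$ such that the following holds. Let $m\ge2$ and

$$1\le D\le c\min\{r,\sqrt{m/\log m}\},\qquad\rho=\min\{r/D,\ m/D^2\}.$$

(a) For some $b$ uniform on a symmetric convex body in $R^m$, every linear description of a $D$-approximation of $L_r$ has size at least $c\,m\,e^{c\rho}/\sqrt{\log m}$.

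(b) For some such $b$, every quadratic description of a $D$-approximation of $L_r$ has size at least $c\,e^{c\rho}$.

The proof of (a) compares a random example with a finite list of candidates, as in Gluskin [7] and in [12]. The list comes from the factorization of Yannakakis [19] and the rounding method of Rothvoß [17].

We first need a lemma. Let $\sigma$ be the uniform probability on the unit sphere $S^{n-1}$. For a closed set $A\subset S^{n-1}$ put

$$A^\#=\{u\in S^{n-1}:|u^Tv|\le1/2\ \ \forall v\in A\}.$$

**Lemma 5:** $\sigma(A)\sigma(A^\#)\le2^{-n}$.

**Proof:** Assume $\sigma(A)>0$, and let $P=\mathrm{conv}(A\cup-A)$. Then $|P|\ge\sigma(A)|B|$. The polar $P^\circ$ contains $2A^\#$, so $|P^\circ|\ge2^n\sigma(A^\#)|B|$. The Blaschke–Santaló inequality $|P||P^\circ|\le|B|^2$ completes the proof. □

**Proof of Theorem 4:** Fix $\varepsilon>0$ with $24C_1^2\varepsilon\le1$ and $48\sqrt{6\varepsilon}\le1$. Put

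$$M=\lceil me^{\varepsilon\rho}\rceil,\qquad N=2M,\qquad t=12aD,$$

with $a=C_1\sqrt q$ as before. If $c$ is small enough, the hypothesis gives $\varepsilon\rho\ge6$ and $\log m\le\varepsilon m/D^2$. Consequently

$$q\le6+\varepsilon\rho\le2\varepsilon\rho\le n/32,\qquad h(1)=q+\log n\le3\varepsilon m/D^2.$$

For incoherent families, (3) allows $\kappa=4\sqrt{h(1)/n}$. By the choice of $\varepsilon$,

$$at=12C_1^2qD\le r,\qquad t\kappa\le48a\sqrt{6\varepsilon}\le a.$$

So Proposition 2 and (1) associate a vector $b$ with every incoherent pair of families. By Lemma 2, each $D$-approximation $F$ of its level set satisfies

$$12aJv_j\in F\quad\forall j,\qquad\quad Jx\in F\ \Rightarrow\ |u_i^Tx|\le3a\quad\forall i.\tag{9}$$

(a) Suppose that every vector $b$ of the stated kind has a $D$-approximation with a linear description of size $d=m+k$. Smaller descriptions may be padded to this size. Choose $u_1,\dots,u_M,v_1,\dots,v_M$ independently with law $\sigma$. We claim that there is a fixed list of at most $(33d^2)^{d^2}$ closed sets $A\subset S^{n-1}$ such that, whenever the families are incoherent, some member satisfies

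$$v_j\in A\quad\forall j,\qquad u_i\in A^\#\quad\forall i.\tag{10}$$

Take $F$ as in (9). The affine functions $1\mp u_i^Tx/(3a)$ are nonnegative on the nonempty polyhedron of pairs $(x,w)$ for which $(Jx,w)$ is feasible. By linear programming duality, each of them equals, on this polyhedron, a nonnegative combination of the constant $1$ and the $k$ slacks. Evaluating at $x=12av_j$ gives vectors $\alpha_i^\pm,\beta_j\in R_+^{k+1}$ with

$$1\mp4u_i^Tv_j=(\alpha_i^\pm)^T\beta_j.$$

The two left sides are nonnegative and sum to $2$, so each is at most $2$. In each coordinate, therefore, the largest $\alpha$-entry times the largest $\beta$-entry is at most $2$. If one of these maxima vanishes, set that coordinate to zero in all the vectors. Otherwise rescale the coordinate so that the maxima agree. All entries now lie in $[0,2]$.

The vectors $\omega_i^\pm=(\pm u_i,\alpha_i^\pm)\in R^d$ have scalar product $1$ with every $(4v_j,\beta_j)$. Among them choose a basis $\omega^1,\omega^2,\dots$ of their span whose parallelepiped has the largest volume. By Cramer's rule, each $\omega_i^\pm$ is a combination of this basis with coefficients in $[-1,1]$. Taking the scalar product with $(4v_1,\beta_1)$ shows that the coefficients sum to $1$.

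Round the entries of each $\omega^s$ to the nearest multiple of $1/(8d^2)$, obtaining $\tilde\omega^s$. Define

$$A=\Big\{v\in S^{n-1}:\ \exists\beta\in[0,2]^{k+1}\text{ with }|(\tilde\omega^s)^T(4v,\beta)-1|\le\frac1{2d}\ \ \forall s\Big\}.$$

This set is closed. Repeating basis vectors if necessary, it is determined by a $d\times d$ array with at most $32d^2+1$ choices for each entry.

Rounding changes each scalar product in the definition by at most $1/(2d)$. Hence $v_j\in A$. Conversely, let $v\in A$, with witness $\beta$. Then $|(\omega^s)^T(4v,\beta)-1|\le1/d$ for all $s$, and so

$$\pm4u_i^Tv\le(\omega_i^\pm)^T(4v,\beta)\le1+d\cdot\frac1d=2.$$

Thus $u_i\in A^\#$, and the claim is proved.

By Lemma 5, a fixed set satisfies (10) with probability at most $2^{-nM}$. Lemma 3(a) now gives $0.99\le(33d^2)^{d^2}2^{-nM}$, whence

$$d^2\log(33d^2)\ge nM/2.$$

It follows that $d^2\ge nM/(2\log(33nM))$. Since $\log(33nM)\le C\rho\log m$, we obtain $d^2\ge c\,m^2e^{\varepsilon\rho/2}/\log m$.

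(b) Suppose that quadratic descriptions of size $d$ always suffice. Fix $\theta_1,\dots,\theta_N$ satisfying Lemma 3(a). Given any set $I$ of indices, use $(\theta_j)_{j\in I}$ as the family $(v_j)$ and the other vectors as $(u_i)$. By (9),

$$12aJ\theta_j\in F\iff j\in I.$$

So the sets with quadratic descriptions of size $d$ *shatter* these $N$ points: they cut out every subset of them.

After padding, all these sets are given by one existential formula. It has $d$ quantified variables and $d$ polynomials, each of degree at most three in the variables and coefficients jointly. There are at most $9d^3$ coefficients, and so at most $\ell=10d^3$ free variables. We use two published results.

* Such a formula is equivalent to a quantifier-free one with at most $(3d)^{Cd\ell}$ polynomial conditions, of degree at most $(3d)^{Cd}$ (Basu, Pollack and Roy [2]).
* A family with $k$ real parameters, defined by a Boolean formula in $s$ polynomial conditions of degree at most $\Delta$, shatters at most $2k\log_2(8e\Delta s)$ points (Goldberg and Jerrum [8]).

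Together they give $N\le Cd^7\log(3d)\le Cd^8$. Hence $d\ge c\,e^{\varepsilon\rho/8}$. □

## CHAPTER 5 - APPROXIMATION FROM SCENARIOS

A *procedure* receives independent copies $b^1,\dots,b^M$ of $b$ and returns a set $F$. It may be randomized, and it may know $r$, $D$ and the mean of $b$. We assume only that the events considered below are measurable. No restriction is placed on the form of $F$ or on the computation.

**Theorem 5:** Let $1\le D\le\min\{r,\sqrt m\}/20$. Suppose that, for every symmetric log-concave $b\in R^m$, a procedure returns a $D$-approximation of $L_r$ with probability at least $2/3$. Then

$$M\ge\frac m{12}\,e^{r/(10D)}.$$

**Proof:** Hiding a non-Normal direction in a Normal vector is a familiar device (see [5]). We hide one short and one long direction, and apply Lemma 5.

In this proof put

$$a=\sqrt{r/(5D)}\ge2,\qquad t=4aD,\qquad\delta=e^{-a^2/2}.$$

Let $\gamma$ be the standard Normal density on $R^n$. For unit vectors $u,v$ define

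$$f_{u,v}(x)=\zeta^{-1}\gamma(x)\exp\big(\tfrac12(|v^Tx|-a)_+^2\big)\,1_{\{|u^Tx|\le a\}},$$

where $\zeta$ is the normalizing constant. Huber's function $H(s)=\frac12s^2-\frac12(|s|-a)_+^2$ is convex, is $a$-Lipschitz, and is at most $s^2/2$. In particular, $f_{u,v}$ is symmetric and log-concave.

For $s\ge0$ we have $e^{-H(a+s)}=\delta e^{-as}$. Also, a standard Normal variable exceeds $a$ in absolute value with probability at most $\delta$. Hence $1-\delta\le\zeta\le1+\delta$, and

$$I(f_{u,v},\gamma)\le-\log(1-\delta)+\frac{2\delta}{\zeta\sqrt{2\pi}}\int_0^\infty\frac{s^2}2e^{-as}ds\le4\delta.\tag{11}$$

Suppose that $|u^Tv|\le1/(8D)$. Let $G$ be a standard Normal vector conditioned on $|u^TG|\le a/2$, an event of probability at least $1/2$. The density $f$ of $G+tv$ has mean $tv$ and is supported in $\{|u^Tx|\le a\}$. Moreover,

$$I(f,f_{u,v})\le\log(2\zeta)+E\big[H(v^TG+t)-\tfrac12(v^TG)^2\big]\le2+at\le r.\tag{12}$$

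Now choose $u,v$ independently with law $\sigma$. Draw $M$ observations from $f_{u,v}$, transform them by (1), and run the procedure. Let $A$ be the closure of $\{v'\in S^{n-1}:4aJv'\in F\}$. Consider the event

$$\Omega=\{v\in A,\ u\in A^\#\}.$$

This event occurs if the procedure succeeds and $|u^Tv|\le1/(8D)$. Indeed, (12) and Lemma 2(a) then give $4aJv\in F$, while Lemma 2(b) gives $4a|u^Tv'|\le a+1\le2a$ for all $v'\in A$. By Chebyshev's inequality,

$$\Pr(|u^Tv|>1/(8D))\le64D^2/n\le1/6.$$

So $\Pr(\Omega)\ge1/2$.

In a second experiment, draw the observations from $\gamma$ instead. Now $A$ is independent of $(u,v)$, so Lemma 5 gives $\Pr_0(\Omega)\le2^{-n}$. By (11), the relative entropy of the first experiment with respect to the second is at most $4M\delta$. Relative entropy does not increase when only the indicator of $\Omega$ is recorded. Therefore

$$4M\delta\ge\Pr(\Omega)\log\frac1{\Pr_0(\Omega)}-\log2\ge\Big(\frac n2-1\Big)\log2.$$

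Since $m\ge400$, the claim follows. □

We close with the upper bound against which Theorems 4 and 5 are measured. It is a counterpart, for tail means, of the estimate in [14].

**Proposition 3:** Let $b$ be centered and log-concave, let $24\le D\le r$, and put $s=24r/D$. If $M\ge Cme^{96r/D}$, then with probability at least $2/3$ the set

$$F=\Big\{z:\ \exists\pi,\ \ z\le\sum_k\pi_kb^k,\ \ \sum_k\pi_k=1,\ \ \frac1{2M}\le\pi_k\le\frac{1+e^s}{2M}\Big\}$$

is a $D$-approximation of $L_r$. This linear description has size $2m+2M$.

**Proof:** Let $\hat E$ and $\hat R_s$ refer to the empirical distribution. Put

$$\Delta=\sup\big\{|(\hat E-E)(y^Tb-\tau)_+|:\ y^TVy\le1,\ |\tau|\le2e^s\big\}.$$

Symmetrization and the contraction inequality ([10], Lemma 6.3 and Theorem 4.12) give, with independent signs $\epsilon_k$,

$$E\Delta\le\frac4ME\sup_{y,\tau}\Big|\sum_k\epsilon_k(y^Tb^k-\tau)\Big|\le\frac{4(\sqrt m+2e^s)}{\sqrt M}.$$

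Since $M\ge Cme^{4s}$, we have $(e^s+2)\Delta\le c_0/2$ with probability at least $2/3$. Assume that this holds.

Let $\xi=y^Tb$ with $y\ge0$ and $y^TVy=1$. Then $|\hat E\xi|\le2\Delta$ and $\hat E|\xi|\le2$. For both the true and the empirical distribution we have the formula (see [16])

$$R_s(\xi)=\min_\tau\{\tau+e^sE(\xi-\tau)_+\}.$$

In both cases the minimand is at most $2e^s$ at zero. It is at least $\tau$ for $\tau>0$, and at least $(e^s-1)|\tau|-2e^s$ for $\tau<0$. So the minimum is attained in $|\tau|\le2e^s$, and $|\hat R_s(\xi)-R_s(\xi)|\le e^s\Delta$.

The support function of $F$ at $y$ is $\frac12(\hat E\xi+\hat R_s(\xi))$. Since $R_s(\xi)\ge c_0$, it lies between $R_s(\xi)/4$ and $R_s(\xi)$. Lemma 1 now gives $F\subset L_r\subset(24r/s)F=DF$. □

**Remark 1:** For $24\le D\le\min\{r,\sqrt m\}/20$, the worst-case number of scenarios is therefore $m\,e^{\Theta(r/D)}$. If the hypothesis of Theorem 4 holds, with $D\ge24$ and $m\ge Dr$, the worst-case size of a linear description lies between

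$$c\,m\,e^{cr/D}/\sqrt{\log m}\qquad\text{and}\qquad C\,m\,e^{96r/D}.$$

We have not determined the best constants in the exponents, or whether the factor $\sqrt{\log m}$ can be removed.
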